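# Limits of adaptive shot allocation under the Polyak–Łojasiewicz condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gCANS optimizer for variational quantum algorithms divides its shots among the $d$ gradient components in proportion to their standard deviations $\sigma_i$. Its convergence proof uses strong convexity only through the Polyak–Łojasiewicz (PL) inequality. Here we determine how far gCANS can be improved under that inequality, for optimizers that observe gradient components with independent Gaussian noise. Let $\mu$ be the PL constant, $\kappa$ the condition number and $\Delta$ the initial gap. For $d\ge17$, with $\kappa$ and $\Delta/\epsilon$ above absolute constants, reaching accuracy $\epsilon$ takes $\Omega(\kappa\Sigma_{\rm tail}^2/(\mu\epsilon))$ shots and $\Omega(d\kappa\log(\Delta/\epsilon))$ distinct measurement settings in the worst case. Here $\Sigma_{\rm tail}$ is the sum of all but the 16 largest $\sigma_i$. When those 16 carry at most half of the total, the gCANS allocation attains both bounds, so no optimizer improves either resource by more than a constant factor. A version of the shot bound holds for black-box circuits with shared parameters, with the PL inequality restricted to a sublevel set.

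## I. Introduction

A variational quantum algorithm (VQA) pays for every circuit it submits and for every shot it takes. Adaptive optimizers try to reduce this expense by measuring each gradient component only as precisely as the next update requires [1, 2]. The gCANS method of Gu, Lowe, Dub, Coles and Arrasmith [1] chooses the shot counts that maximize a bound on the expected gain per shot. Those authors prove that an idealized version converges geometrically on strongly convex costs.

The gCANS rule is greedy. It optimizes one step of one algorithm, and it leaves room for momentum, recycled measurements, surrogate models and updates of only a few coordinates. Under strong convexity this room is real: accelerated stochastic approximation saves a factor $\sqrt\kappa$ in iterations and a factor $\kappa$ in the noise term [5]. However, VQA landscapes are not convex, and the proof in [1] needs only the weaker PL inequality [4], which is also the hypothesis used by Sweke et al. [3]. We ask whether either saving survives there.

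Earlier lower bounds leave this question open. Harrow and Napp [6] prove a tight shot bound for a well-conditioned family of VQAs, and Coyle et al. [7] give a Cramér–Rao bound for a single gradient estimate. Neither contains a factor $\kappa$. Yue, Fang and Lin [8] show that deterministic methods need $\Omega(\kappa\log(1/\epsilon))$ exact gradients for PL functions, in a dimension that grows with this number. The stochastic lower bounds of Arjevani et al. [9] for stationary points, and later ones under PL-type conditions [10, 11], charge for full gradients and let an adversary design the noise. In [9], for example, the noise sits on the one direction that the optimizer needs next and usually erases the signal in it. Such noise does not capture the cost of measuring $d$ components separately.

In this work, we prove matching lower bounds for plain additive noise, with a separate level on each component. The main step is a bound for Gaussian noise in a fixed dimension that loses no logarithmic factor. Independent copies of that problem then reproduce the factor $(\sum_i\sigma_i)^2$ in the cost of gCANS, provided that 16 components do not dominate the sum.

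For *exact* gradients, two recent preprints already show that gradient descent is optimal for finding stationary points in dimension seven [13], and up to logarithms in dimension six [14]. They address a question from [12]. We do not use them, and our dimension is larger. To our knowledge, the shot bound and the tight joint dependence of the setting bound on $d$, $\kappa$ and $\epsilon$ are new.

We first fix the model and count the resources that gCANS uses. We then state the lower bounds and carry the shot bound over to circuits. The proofs are in the appendices.

## II. Background

### A. Cost functions

Let $\mathcal P$ be the set of functions $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient, minimum $f^*$ and initial gap $f(0)-f^*\le\Delta$ that satisfy
$$\|\nabla f(\theta)\|^2\ge2\mu\,(f(\theta)-f^*)\tag{1}$$
for every $\theta$. We write $\kappa=L/\mu$.

### B. Shots and settings

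A *setting* is a pair $(\theta,i)$. A *shot* at this setting returns an independent sample $X_i$ with mean $\partial_if(\theta)$ and variance at most $\sigma_i^2$. With the parameter-shift rule, a setting corresponds to two shifted circuits and a shot to one run of each. We write $Q$ for the number of distinct settings and $S$ for the number of shots. We order the components so that $\sigma_1\ge\dots\ge\sigma_d\ge0$, and put
$$\Sigma=\sum_{i=1}^d\sigma_i,\qquad\Sigma_{\rm tail}=\sum_{i=17}^d\sigma_i .$$

## III. Resources Used by gCANS

With learning rate $1/L$, idealized gCANS estimates component $i$ from
$$s_i=\max\left\{1,\left\lceil\frac{2\sigma_i\Sigma}{\|\nabla f(\theta)\|^2}\right\rceil\right\}\tag{2}$$
shots and takes a gradient step. This rule is a componentwise form of the norm test [18]. The analysis in [1] counts only iterations, so we record the shot count as well. The argument is standard and is given in Appendix A.

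**Proposition 1 (cost of gCANS).** *Let $f\in\mathcal P$ and $\epsilon\le\Delta$. Run gCANS until $\|\nabla f\|^2\le2\mu\epsilon$, which guarantees $f-f^*\le\epsilon$. Then*
$$\mathbb E[Q]\le2d\kappa\left(1+\ln\frac\Delta\epsilon\right),\qquad\mathbb E[S]\le\frac{4\kappa\Sigma^2}{\mu\epsilon}+2d\kappa\left(1+\ln\frac\Delta\epsilon\right).$$
*If $\|\nabla f\|^2$ in (2) is replaced by a suitable fixed schedule, the same bounds hold up to constants, with success probability at least $1/2$.*

The idealized rule is told the gradient norm. The scheduled version needs no such help and belongs to the class of optimizers considered next.

## IV. Lower Bound Analysis

We make the following assumptions, in which $\kappa_0$ and $c_*<1$ are positive absolute constants.

1. The parameters satisfy $d\ge17$, $\kappa\ge\kappa_0$ and $\epsilon\le c_*\Delta$.
2. A shot returns $\partial_if(\theta)$ plus independent centered Gaussian noise of variance $\sigma_i^2$.
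3. The optimizer knows $L,\mu,\Delta,\epsilon$ and the $\sigma_i$, and learns about $f$ only through shots. It may be randomized, may choose any setting after each shot, and has unlimited memory and computation.
4. For every $f\in\mathcal P$, with probability at least $1/2$ it outputs $\hat\theta$ with $f(\hat\theta)-f^*\le\epsilon$.

**Theorem 1 (shots and settings).** *Under Assumptions 1–4,*
$$\sup_{f\in\mathcal P}\mathbb E[S]\ge c\,\frac{\kappa\,\Sigma_{\rm tail}^2}{\mu\epsilon},\qquad\sup_{f\in\mathcal P}\mathbb E[Q]\ge c\,d\kappa\ln\frac\Delta\epsilon,$$
*where $c>0$ is an absolute constant.*

Suppose that $\Sigma_{\rm tail}\ge\Sigma/2$, as holds for equal noise levels once $d\ge32$. Since $S\ge Q$, Proposition 1 and Theorem 1 determine the optimal worst-case bill for all prices $c_Q,c_S\ge0$:
$$\inf_{\rm optimizers}\ \sup_{f\in\mathcal P}\ \mathbb E[c_QQ+c_SS]=\Theta\!\left((c_Q+c_S)\,d\kappa\ln\frac\Delta\epsilon+c_S\frac{\kappa\Sigma^2}{\mu\epsilon}\right).$$
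The gCANS allocation attains this value without knowing the prices.

The theorem also applies when the PL inequality is dropped.

**Corollary 1 (stationary points).** *Let $d\ge17$, and let $L\Delta/\delta^2$ exceed an absolute constant. Suppose an optimizer with the access in Assumptions 2 and 3 finds a point with $\|\nabla f\|\le\delta$, with probability at least $1/2$, for every $f$ with $L$-Lipschitz gradient and initial gap at most $\Delta$. In the worst case it uses, in expectation, $\Omega(L\Delta\Sigma_{\rm tail}^2/\delta^4)$ shots and $\Omega(dL\Delta/\delta^2)$ settings.*

*Proof.* Take $\epsilon=c_*\Delta$ and $\mu=\delta^2/(2\epsilon)$. By (1), the optimizer satisfies Assumption 4. ∎

Apart from rounding, rule (2) guarantees a gain per shot of $\|\nabla f\|^4/(8L\Sigma^2)$. When $\Sigma_{\rm tail}\ge\Sigma/2$, Corollary 1 shows that this one-step figure of merit gives the right worst-case cost of an entire run.

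The hard landscape in Appendix B is a narrow descending trench. At intervals it widens into a room. Inside the room, a smaller trench of the same kind leads to a hidden exit. A room is too small to find by guessing, and so is the exit within it. The optimizer must therefore resolve $\Omega(\kappa)$ small turns, each against the full shot noise. Hidden paths come from lower bounds for local search and stationarity [12, 15, 16], and the use of one coordinate as a clock appears in [17]. As in [8], a geometrically decreasing scale produces the factor $\ln(\Delta/\epsilon)$.

## V. Realization by Circuits

The functions in $\mathcal P$, like the strongly convex functions in [1], are an idealization. A nonconstant periodic cost cannot satisfy (1) at its maximum. The shot bound nevertheless holds for actual expectation values.

Consider a circuit in which each parameter appears in $G$ rotations, with observable $\sum_kc_k\hat P_k$ and $\Lambda=\sum_k|c_k|$. To estimate $\partial_if$, choose one of the $G$ rotations and a sign uniformly, and shift the parameter in that rotation by $\pm\pi/2$. Then measure one Pauli term, chosen with probability $|c_k|/\Lambda$, and multiply the outcome by $\pm\operatorname{sgn}(c_k)G\Lambda$. This *sampled parameter-shift estimator* is unbiased and takes the values $\pm\sigma$, with $\sigma=G\Lambda$. Estimators of this kind are used in [3, 6].

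**Theorem 2 (circuits).** *Let $d\ge17$, and let $\kappa$ and $\mu/\epsilon$ exceed absolute constants. There are $\sigma>0$ and a family of circuits with $d$ shared parameters such that:*

1. *Every cost has $L$-Lipschitz gradient and initial gap $O(\epsilon)$, and satisfies (1) wherever $f-f^*\le\mu/16$.*
2. *Every sampled parameter-shift estimator takes the values $\pm\sigma$.*
3. *Any optimizer that sees only these estimators, and reaches accuracy $\epsilon$ with probability at least $1/2$ on every member, uses $\Omega(\kappa d^2\sigma^2/(\mu\epsilon))$ expected shots on some member.*

The proof is in Appendix D. The circuits are large, and $\sigma$ depends on the other parameters.

## VI. Discussion

In the model of Section IV, with $\Sigma_{\rm tail}\ge\Sigma/2$, we draw three conclusions.

i) The geometric rate proved in [1] has the best possible order under the inequality that its proof uses. A method that estimates one gradient per iteration needs at least $Q/d=\Omega(\kappa\ln(\Delta/\epsilon))$ iterations.

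ii) The factor $\kappa$ in the shot count of gCANS is intrinsic. No averaging, momentum or surrogate model removes it in the worst case.

iii) Shots and settings do not compete, since one allocation is optimal for both.

These are statements about scaling. The constants in the proof are very poor, and the hard functions depend on $\epsilon$. The bounds do not cover optimizers that also use function values or a description of the circuit. Whether they persist when each parameter appears in a single gate remains open, as does the smallest number that can replace 16.

## Appendix A: Proof of Proposition 1

Let $e_k$ be the gap at iteration $k$, and let $V=\sum_i\sigma_i^2/s_i$. Smoothness gives, conditionally on the past,
$$\mathbb E[e_{k+1}]\le e_k-\frac{\|\nabla f\|^2-V}{2L}.\tag{A1}$$
Rule (2) gives $V\le\|\nabla f\|^2/2$. Before stopping we have $\|\nabla f\|^2\ge2\mu m_k$, where $m_k=\max\{e_k,\epsilon\}$. The expected decrease is therefore at least $m_k/(2\kappa)$.

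For $j=1,2$, the function $\Phi_j(x)=\int_0^x\max\{t,\epsilon\}^{-j}dt$ is increasing and concave. Hence $\Phi_j(e_k)$ decreases in expectation by at least $m_k^{1-j}/(2\kappa)$, and the number $K$ of iterations satisfies
$$\mathbb E[K]\le2\kappa\left(1+\ln\frac\Delta\epsilon\right),\qquad\mathbb E\sum_{k<K}\frac1{m_k}\le\frac{4\kappa}\epsilon .$$
Iteration $k$ uses $d$ settings and at most $d+\Sigma^2/(\mu m_k)$ shots, which proves the first claim.

For the second, replace $\|\nabla f\|^2$ in (2) by $2\mu\Delta_k$, where $\Delta_k=(1-\frac1{2\kappa})^k\Delta$. Then $V\le\mu\Delta_k$, and (A1) and (1) give $\mathbb E[e_k]\le\Delta_k$ by induction. Stop when $\Delta_k\le\epsilon/2$, apply Markov's inequality, and sum the geometric series of shot counts. ∎

## Appendix B: The Hard Landscape

From here on, $c$ and $C$ denote positive absolute constants that may change between occurrences. Constants with subscripts are fixed.

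We construct a random function $F$ of $x=(z,y)\in\mathbb R\times\mathbb R^{16}$. It depends on a large real number $N$ and an integer $T\ge1$. We call $z$ *time* and denote time derivatives by dots. At time $z$, the function is smallest at the *head* $y=p(z)$, where its value is $v(z)$. The *slope* $u=-\dot v$ will be deterministic, nonincreasing and 1-Lipschitz.

### 1. Wells

For $D=r^2>0$, define
$$w_D(\xi)=\int_0^\xi\min\{t,2r-t\}_+\,dt .$$
This equals $0$ for $\xi\le0$, equals $\xi^2/2$ for $0\le\xi\le r$, and equals $D$ for $\xi\ge2r$. For $\xi\ge0$, differentiation gives
$$\chi_D:=\partial_Dw_D=\min\{1,(\xi/r-1)_+\},\qquad w_D'=(1-\chi_D)\min\{\xi,r\}.\tag{B1}$$

A *well* created at time $z_0\ge0$ has a constant *rate* $\omega=u(z_0)$ and a *depth* $D(z)$ given by
$$D(z_0)=\omega^2,\qquad\dot D=(\omega+u)_+ .$$
Thus $u\le\omega\le\sqrt D$ and $\dot D\le2\omega$. An older well has $D$ and $\dot D$ at least as large as a younger one.

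### 2. Tours

A *tour* of size $M$ uses an existing well $D$. Its *base* $a$ and *scale* $u_0$ are the head and the slope at its start. Put
$$R=u_0M^{4/5},\qquad R_1=u_0M^{2/3},\qquad\tau=10R .$$
The tour defines a *height* $h(z,y)\ge0$ through four kinds of stage. Each stage other than Visit lasts $\tau$. During it, $\lambda=3\zeta^2-2\zeta^3$, where $\zeta$ is the elapsed fraction of the stage.

- **Move.** Draw an independent *displacement* $q$ uniformly from the ball of radius $R$ about the origin. With $p_{\rm old}$ the head at the start of the stage, set
$$p=(1-\lambda)p_{\rm old}+\lambda(a+q),\qquad h=w_D(|y-p|).$$
- **Open.** The head rests at its current position, which we call $a_1$. Create a new well $E$, put $b=w_D-w_E$, and set
$$h=w_E(|y-a_1|)+b(|y-a_1|-2\lambda R_1).$$
This opens a *room* with center $a_1$ and *wall* $b$. The function $b$ is nonnegative and nondecreasing.
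- **Visit.** Run a tour of size $M^{5/6}$ with the well $E$. Its value of $R$ is the present $R_1$. If its height is $h_{\rm in}$, set
$$h=h_{\rm in}+b(|y-a_1|-2R_1).$$
- **Close.** The head rests at $p$, and $h=(1-\lambda)h_0+\lambda h_1$, where
$$h_0=w_E(|y-p|)+b(|y-a_1|-2R_1),\qquad h_1=w_D(|y-p|).$$
The room and the well $E$ are then discarded.

Let $M_*$ be a large absolute constant. A tour with $M\le M_*$ is a single Move and is called a *step*. A larger tour consists of $\lfloor M^{1/6}\rfloor$ cycles of Move, Open, Visit and Close, followed by a final Move.

### 3. The function

We run $T$ consecutive *main tours* of size $N>M_*$, with scales $u_1=1,u_2,\dots,u_T$. Put $J=\lceil\frac1{30}\log_2N\rceil$ and
$$u_{k+1}=\begin{cases}u_kN^{-2/15}&\text{if }J\text{ divides }k,\\u_k/2&\text{otherwise.}\end{cases}$$
During the final Move of main tour $k<T$, the slope is $(1-\lambda)u_k+\lambda u_{k+1}$. It is constant in all other stages.

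The main tours are grouped into *epochs* of $J$ tours, the last of which may be shorter. The tours of an epoch share one well. Between two epochs we insert an Open stage with the parameters of the preceding tour. Its new well serves the next epoch, and everything that follows takes the place of its Visit. This room is *permanent*: it never closes.

The first well is created at $z=0$. The head rests at $0$ for a time $2N^{4/5}$, and then the first tour starts. After the last tour ends, at a time $Z$, the head rests forever. During both rests the height of the current epoch is $w_D(|y-p|)$.

Put $u=1-z$ for $z\le0$, $u=1$ during the first rest, and $u=u_T-(z-Z)$ for $z\ge Z$. Let $v(z)=\int_z^{Z+u_T}u$. With $h$ the outermost height, define
$$F=\begin{cases}v+|y|^2/2&z\le0,\\v+h+\psi&z\ge0,\end{cases}\qquad\psi=\frac{|y|^2}2-w_{(1+z)^2}(|y|).$$
Only the displacements are random. All times, slopes and depths are deterministic.

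**Lemma 1 (sizes).** *If $M_*$ is large enough, the following hold.*

*(a) A tour lasts at most $u_0M$ and contains between $cM$ and $M$ steps.*

*(b) We have $v\le6Nu^2$ everywhere, and $u_k\ge2^{-5(k-1)}$.*

*(c) Every well has $D\le12N\omega^2$. Throughout its life, the well of a tour satisfies $2\sqrt D\le7u_0M^{8/15}\le R_1\le R/3$. If $T=1$, it satisfies $D\le12M$.*

*(d) The height of a tour equals $D$ for $|y-a|\ge2R$. While one of its rooms exists, the height equals $D$ for $|y-a_1|\ge3R_1$. The height of an epoch, continued to all later times, equals $D$ for $|y-a|\ge2R$, where $a$ and $R$ belong to its first tour.*

*Proof.* All sizes are at least $M_*^{5/6}$, and nested sizes grow doubly exponentially. We may therefore assume that $\sum40M^{-1/30}\le1/2$, where the sum is over the distinct sizes. In particular $10M^{4/5}\le M^{5/6}$, and the inequalities $7u_0M^{8/15}\le R_1\le R/3$ hold.

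(a) Write the duration as $u_0M\ell(M)$. Then $\ell(M)\le\ell(M^{5/6})+40M^{-1/30}$, and a step has $\ell(M)=10M^{-1/5}$. Hence $\ell\le1$. The number of steps is the product of the cycle counts, which lies between $M/(2M_*)$ and $M$.

(b) A rest or Open that directly precedes main tour $k$ lasts at most $Nu_k$, and so does the final Move of main tour $k-1$. From the moment the slope becomes $u_k$, the time remaining until $Z+u_T$ is at most $\sum_{j\ge k}2Nu_j+u_T\le5Nu_k$. From any $z\in[0,Z]$ it is therefore at most $6Nu(z)$, which gives $v\le6Nu^2$. For $z\ge Z$ we have $v=u^2/2$, and for $z\le0$ we have $v\le5N+u^2/2$ and $u\ge1$. The bound on $u_k$ follows from $N^{2/15}\le2^{4J}$.

(c) The well of an epoch grows for a time at most $(5N+1)\omega$, so $D\le12N\omega^2$. Its tours have $u_0\ge\omega N^{-1/30}$, so $D\le12u_0^2N^{16/15}$. The well of any other tour has rate $u_0$ and lives for a time at most $3u_0M$, so $D\le7u_0^2M$.

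(d) We use induction from the inside. In a Move, the head is within $R+R_1$ of $a$, and $w_D(|y-p|)=D$ for $|y-p|\ge R_1$. In a room, $|a_1-a|\le R$, and for $|y-a_1|\ge3R_1$ the inner term is $E$ and the wall is $D-E$. During Close, $|p-a_1|\le R_1$, so $h_1=D$ there too. Since $3R_1\le R$, the claims about tours follow.

Within an epoch, tour $j=0,1,\dots$ has radius $2^{-j}R$ and base within $(2-2^{1-j})R$ of $a$. The first radius of the next epoch is $u_{k+1}N^{4/5}=u_kN^{2/3}$, which is the value of $R_1$ for the permanent room. So the next epoch fits in that room exactly as a Visit does, and backward induction over the epochs finishes the proof. ∎

### 4. Smoothness and the PL inequality

**Lemma 2.** *Every realization of $F$ has minimum $0$, has $F(0)\le6N$, has a $C_0$-Lipschitz gradient, and satisfies $F\le C_0N|\nabla F|^2$. The constant $C_0$ is absolute.*

*Proof.* All terms of $F$ are nonnegative, and they vanish at $(Z+u_T,p)$. Lemma 1(b) bounds $F(0)$.

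*Local forms.* During a Visit, Lemma 1(d) gives $h=h_{\rm in}$ for $|y-a_1|\le2R_1$, and $h_{\rm in}=E=w_E(|y-a_1|)$ elsewhere. So at each point with $z\ge0$, however deep the nesting, $h$ has one of three forms:

- (W) $w_D(|y-p|)$;
- (R) $w_E(|y-a_1|)+b(|y-a_1|-\varrho)$, with $\varrho=2\lambda R_1$ or $\varrho=2R_1$;
- (C) the formula for Close.

*Smoothness.* At each junction between stages the formulas agree and $\dot\lambda=0$. At $z=0$ the depths $1+2z$ and $(1+z)^2$ agree to first order. Hence $F$ is $C^1$ with a locally Lipschitz gradient, and it suffices to bound its Hessian almost everywhere.

The map $(r,\xi)\mapsto w_{r^2}(\xi)$ has first derivatives at most $2r$ and bounded second derivatives. We always evaluate it at a distance $\rho$ from a center $p$, minus a shift $\varrho\ge0$. By Lemma 1(c) and $|\ddot D|\le1$,
$$|\dot r|,\ |\dot p|,\ |\dot\varrho|\le1,\qquad r\,(|\ddot r|+|\ddot p|+|\ddot\varrho|)\le C .$$
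The curvature $1/\rho$ of the distance is multiplied by $w'\le\rho$. So (W), (R), $h_0$, $h_1$ and $\psi$ have bounded Hessians. The first four take values in $[0,D]$ and have gradients at most $C\sqrt D$. Since $\tau\ge\sqrt D$, the same bounds hold for (C). Finally, $|\ddot v|\le1$.

*The easy regions.* For $z\le0$ we have $|\nabla F|^2=u^2+|y|^2$, and the PL inequality follows from Lemma 1(b). For $z\ge0$ and $|y-p|<u$, we have $F=v+|y-p|^2/2\le7Nu^2$. There $\partial_zF+\dot p\cdot\nabla_yF=-u$, so $|\nabla F|^2\ge u^2/2$.

*The remaining region.* Suppose $z\ge0$ and $|y-p|\ge u$. Define
$$\mathcal Ag=\partial_zg+4|\nabla_yg| .$$
This operator is additive on functions whose $y$-gradients are nonnegative multiples of a common vector. We claim that $A=\mathcal A(v+h)$ satisfies
$$A\ge|u|,\qquad h\le97NA^2.\tag{B2}$$

*Form (W).* More generally, let $h=w_D(\xi)$, where $\xi\ge\max\{u,0\}$, $|\nabla_y\xi|=1$ and $|\partial_z\xi|\le1$. By (B1),
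$$A\ge-u+\dot D\chi_D+3w_D'=\chi_D\,(\dot D-u)+(1-\chi_D)\,(3\min\{\xi,r\}-u).$$
Here $\dot D-u=\max\{\omega,|u|\}$. Since $\min\{\xi,r\}\ge u$, the last bracket is at least $|u|+\min\{\xi,r\}$. Thus $A\ge|u|$ and $A\ge\min\{\xi,\omega\}$. It follows that
$$h\le\min\{\xi^2,12N\omega^2\}\le12NA^2 .$$

*Form (R).* Put $\rho=|y-a_1|$ and $\xi=\rho-\varrho$. We have $\rho\ge u$, since either $p=a_1$ or $\rho\ge2R_1$. If $\xi>2\sqrt E$, then $h=w_D(\xi)$ and the previous case applies.

Suppose instead that $\xi\le2\sqrt E$. Equation (B1) gives $b'\ge\sqrt E\,(\chi_E-\chi_D)\ge0$. Using $\dot D\ge\dot E$ and $\dot E\le2\sqrt E$, we obtain
$$\mathcal Ab\ge\dot D\chi_D-\dot E\chi_E+3b'\ge-\dot E\,(\chi_E-\chi_D)+3b'\ge0 .$$
So $A\ge\mathcal A(v+w_E(\rho))$. For $0\le\xi\le2\sqrt E$ we have $w_D(\xi)\le\xi^2/2\le2w_E(\xi)$, and hence $h\le2w_E(\rho)$. Case (W), applied to $w_E(\rho)$, gives $A\ge|u|$ and $h\le24NA^2$.

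*Form (C).* For $|y-a_1|\le2R_1$, the functions $h_0\le h_1$ both have form (W) with center $p$. Elsewhere $h_0$ has form (R) and $h_1=D\ge h_0$. In either case $A_j=\mathcal A(v+h_j)$ satisfies $A_j\ge u>0$ and $h_j\le24NA_j^2$, and
$$A=(1-\lambda)A_0+\lambda A_1+\dot\lambda\,(h_1-h_0)\ge u .$$
If $\lambda\ge1/2$, then $h\le h_1\le96NA^2$. If $\lambda<1/2$, then $h_0\le96NA^2$ and $\dot\lambda\ge\lambda/\tau$, so
$$\lambda(h_1-h_0)\le\tau A\le NuA\le NA^2 .$$
This proves (B2).

*The outer term.* Let $\psi'\ge0$ be the radial derivative of $\psi$. The explicit formulas give $\partial_z\psi\ge-\psi'$ and $\psi\le\psi'^2$, so $\mathcal A\psi\ge\sqrt\psi$. During the first rest, $h$ and $\psi$ are concentric. Afterwards, $h=D$ wherever $\psi\ne0$, by Lemma 1(d). Therefore $\mathcal AF=A+\mathcal A\psi$, and
$$F\le6Nu^2+97NA^2+(\mathcal A\psi)^2\le103N(\mathcal AF)^2\le17\cdot103\,N|\nabla F|^2 .\qquad∎$$

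### 5. What a query can reveal

For a step $t$, let $\mathcal F_t$ be generated by the displacements drawn strictly before it. Let $M_t(z)$ be the size of the smallest tour that contains both the step $t$ and the time $z$, or $N$ if there is none.

For fixed $z$ and $M<N$, at most $M$ steps have $M_t(z)=M$. An epoch has at most $JN$ steps, and at most $N$ if $T=1$. Summing over the sizes gives, for every $z$,
$$\sum_{t\text{ in one epoch}}M_t(z)^{-32/15}\le C,\qquad\sum_tM_t(z)^{-17/15}\le C\quad\text{if }T=1.\tag{B3}$$

Call a step *counted* if it lies in a main tour $k<T$, or in the first half of the cycles of tour $T$, rounded up. There are at least $cNT$ counted steps.

**Lemma 3.** *There are absolute constants $c_0,C_1>0$ with the following property. For each step $t$ there are an $\mathcal F_t$-measurable vector field $\Gamma_t$ and a random set $H_t$, with $\nabla F=\Gamma_t$ outside $H_t$, such that for every fixed $x=(z,y)$:*

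*(a) $\Pr(x\in H_t\mid\mathcal F_t)\le C_1M_t(z)^{-32/15}$.*

*(b) If $T=1$, then $|\nabla F(x)-\Gamma_t(x)|^2\le CM_t(z)$.*

*(c) If $t$ is counted, then $\Pr(F(x)\le c_0Nu_T^2\mid\mathcal F_t)\le\eta$, where $\eta=C_1N^{-32/15}$.*

*Proof.* We define $H_t$ one time slice at a time. Before step $t$, the slice is empty and $\Gamma_t=\nabla F$.

For later $z$, let $\mathcal T$ be the smallest tour containing $t$ and $z$. If there is none, let $\mathcal T$ be the latest main tour of the epoch of $t$ that has started by time $z$, extended by the final rest or permanent room that follows it. Its size is $M=M_t(z)$. At time $z$, the function $F$ is the height of $\mathcal T$ plus $v$, $\psi$ and the walls of the rooms enclosing $\mathcal T$. All but the first of these terms are $\mathcal F_t$-measurable. There are two cases.

*Case 1: $z$ lies in a Move of $\mathcal T$, in the final rest, or in the Close of the room of $\mathcal T$ that contains $t$.* Let the slice be the closed ball of radius $2\sqrt D$ about $p(z)$. Outside it, the height equals $D$ or $(1-\lambda)(E+b)+\lambda D$. Both expressions are $\mathcal F_t$-measurable.

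If $\mathcal T$ is the step $t$ itself, then (a) holds once $C_1\ge M_*^{32/15}$. Otherwise, note that $p(z)$ is a linear combination of displacements with deterministic coefficients. In a Move with $\lambda\ge1/2$, consider the current displacement. In every other situation, consider that of the last completed Move. This displacement is drawn no earlier than $t$, is uniform on a ball of radius at least $R_1$, and has coefficient at least $1/2$. Conditioning on all other displacements and comparing volumes gives
$$\Pr(x\in H_t\mid\mathcal F_t)\le(4\sqrt D/R_1)^{16}\le(14M^{-2/15})^{16}.$$

*Case 2: $z$ lies in the life of a room of $\mathcal T$ opened after $t$.* Let the slice be the closed ball of radius $3R_1$ about the center $a_1$. Outside it, the height is $D$. The center contains a displacement of radius $R$ drawn after $t$, so the probability is at most $(3M^{-2/15})^{16}$.

In both cases, let $\Gamma_t$ be the gradient of the expression for $F$ that holds outside the ball, extended to all $y$. At the start of a stage we use the derivative from the right. This proves (a). Part (b) follows from the gradient bound $C\sqrt D$ in the proof of Lemma 2 and from $D\le12M$.

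For (c), let $z_1$ be the end of the last counted cycle of tour $T$. The parts of that tour before and after $z_1$ each last at least $cNu_T$. So for small $c_0$, we have $v>c_0Nu_T^2$ up to time $z_1$, and the well of the tour has $D>c_0Nu_T^2$ from then on. Let $t^*$ be the last counted step. Every point with $F\le c_0Nu_T^2$ therefore has $z>z_1$, has $M_{t^*}(z)=N$, and lies in $H_{t^*}$. Part (a) gives (c) for $t^*$, and the tower property gives it for earlier steps. ∎

## Appendix C: Proof of Theorem 1

Take $N$ large enough that $\eta\le1/32$. An algorithm *solves* $F$ if it outputs a point with $F\le c_0Nu_T^2$. Let $P$ be the probability of this event, taken also over $F$.

**Lemma 4.** *(a) An algorithm that queries exact gradients makes at least $cNT(P-1/8)$ queries in expectation.*

*(b) Let $T=1$. An algorithm whose shots have Gaussian noise of variance at least $\sigma^2>0$ takes at least $cN\sigma^2(P-1/8)$ shots in expectation. The same holds for unbiased shots with values $\pm\sigma$, if they are taken only in a fixed set on which every realization has $|\partial_iF|\le\sigma/2$.*

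*Proof.* The bounds are affine in $P$, so we may fix the algorithm's internal randomness.

(a) Let $U_1=\mathbb R^{17}$. For a later epoch $e$, let $U_e$ be the set of points with $|y-a_1|\le3R_1$ at times when the permanent room preceding that epoch exists. Beyond the last epoch, let $U_e$ be empty. Let $t$ be a counted step of epoch $e$. Then $U_e$ is $\mathcal F_t$-measurable, and the construction of $H_t$ and Lemma 1(d) give $U_{e+1}\subseteq H_t\subseteq U_e$. Hence the weight
$$\pi_t(x)=C_1M_t(z)^{-32/15}\,\mathbf 1[x\in U_e]$$
is $\mathcal F_t$-measurable and bounds $\Pr(x\in H_t\mid\mathcal F_t)$.

Let $W_t$ be the total weight of the queries up to and including the first one in $H_t$, or of all queries if there is no such query. Condition on $\mathcal F_t$, and consider the reference run in which $\Gamma_t$ supplies the answers. This run is deterministic, and the true run follows it through its first query in $H_t$.

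Suppose the true run solves $F$ with $W_t\le1/16$. Then either $H_t$ meets the longest initial segment of reference queries with total weight at most $1/16$, or the reference output solves $F$. By a union bound and Lemma 3(c), this has probability at most $1/16+\eta\le1/8$. So $W_t>1/16$ with probability at least $P-1/8$.

Among the queries counted in $W_t$, only the last can lie in $U_{e+1}$, and then its weight is $\eta\le1/32$. The queries in $U_e\setminus U_{e+1}$ therefore have expected total $\pi_t$-weight at least $(P-1/8)/32$. Now sum over the counted steps. Each query lies in exactly one set $U_e\setminus U_{e+1}$, so by (B3) it contributes at most $C$ to the sum.

(b) By Lemma 3(a,b), the deterministic weight $\nu_t(z)=CM_t(z)^{-17/15}$ satisfies
$$\mathbb E\big[\,|\nabla F(x)-\Gamma_t(x)|^2\mid\mathcal F_t\big]\le\nu_t(z).$$
Fix a counted step $t$. Abort the algorithm just before any shot that would take its total $\nu_t$-weight above $\sigma^2/256$. The aborted algorithm takes a bounded number of shots.

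Condition on $\mathcal F_t$. Let $\mathbb P_F$ be the law of the transcript, and let $\mathbb P_0$ be its law when the means are taken from $\Gamma_t$. In the two-valued case, clip these means to $[-\sigma/2,\sigma/2]$, which only brings them closer to the true ones. For either kind of noise, two shots with means $g_0$ and $g$ have relative entropy at most $2(g_0-g)^2/\sigma^2$. In the two-valued case this follows from the $\chi^2$ bound $(g_0-g)^2/(\sigma^2-g^2)$.

The law $\mathbb P_0$ does not depend on the remaining displacements. The chain rule therefore gives
$$\mathbb E\big[\mathrm{KL}(\mathbb P_0\|\mathbb P_F)\mid\mathcal F_t\big]\le\frac2{\sigma^2}\,\mathbb E_{\mathbb P_0}\sum_{\rm shots}\nu_t\le\frac1{128}.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/16$. Under $\mathbb P_0$, the output solves $F$ with probability at most $\eta$. So the aborted algorithm solves $F$ with probability at most $1/8$.

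It follows that the original algorithm accumulates $\nu_t$-weight above $\sigma^2/256$ with probability at least $P-1/8$. Summing over the counted steps and applying (B3) proves the claim. ∎

We can now prove the theorem. Put $N=\kappa/(2C_0^2)$, which is large enough if $\kappa_0$ is. Let $m=\lfloor d/17\rfloor$, and let $\theta_{[j]}$ be the group of coordinates $17j-16,\dots,17j$. For independent copies $F_j$ of $F$ and amplitudes $\alpha_j>0$, define
$$f(\theta)=\sum_{j=1}^m\alpha_jF_j(\beta_j\theta_{[j]}),\qquad\beta_j^2=\frac L{C_0\alpha_j}.$$
By Lemma 2, each summand has $L$-Lipschitz gradient and satisfies (1). The summands use disjoint coordinates, so the same holds for $f$. Moreover $f^*=0$ and $f(0)\le6N\sum_j\alpha_j$.

A shot involves only one group. Treating the other groups as internal randomness turns the optimizer into an algorithm for $F_j$. Let $P_j$ be the probability that it solves $F_j$. It suffices to bound the costs on average over $f$.

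*Shots.* We may assume $\Sigma_{\rm tail}>0$. Put $\bar\sigma_j=\sigma_{17j}$, and omit the groups in which this is zero. The ordering of the noise levels gives $\bar\Sigma:=\sum_j\bar\sigma_j\ge\Sigma_{\rm tail}/17$. Take $T=1$ and choose
$$c_0N\alpha_j=2\epsilon\,\bar\sigma_j/\bar\Sigma .$$
Then $f(0)\le12\epsilon/c_0\le\Delta$, provided $c_*\le c_0/12$.

An unsolved group contributes more than $2\epsilon\bar\sigma_j/\bar\Sigma$ to $f(\hat\theta)$. So if $f(\hat\theta)\le\epsilon$, the solved groups carry at least half of $\bar\Sigma$. Assumption 4 then gives $\sum_j\bar\sigma_jP_j\ge\bar\Sigma/4$. In the units of $F_j$, every shot in group $j$ has variance at least
$$\frac{\bar\sigma_j^2}{\alpha_j^2\beta_j^2}=\frac{c_0C_0N\bar\sigma_j\bar\Sigma}{2L\epsilon}.$$
Lemma 4(b) yields
$$\mathbb E[S]\ge\frac{cN^2\bar\Sigma}{L\epsilon}\sum_j\bar\sigma_j\left(P_j-\frac18\right)\ge\frac{cN^2\bar\Sigma^2}{8L\epsilon}.$$
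Since $N^2/L=\kappa/(4C_0^4\mu)$, this is the first bound.

*Settings.* Use all $m$ groups, with
$$\alpha_j=\frac\Delta{6Nm},\qquad T=1+\left\lfloor\frac1{10}\log_2\frac{c_0\Delta}{12\epsilon}\right\rfloor .$$
Then $f(0)\le\Delta$, and Lemma 1(b) gives $\alpha_jc_0Nu_T^2\ge2\epsilon/m$. If $f(\hat\theta)\le\epsilon$, at least half of the groups are solved, so $\sum_jP_j\ge m/4$. One exact gradient query suffices to simulate all shots at a setting. Lemma 4(a) therefore gives
$$\mathbb E[Q]\ge cNT\sum_j\left(P_j-\frac18\right)\ge\frac{cNTm}8=\Omega\!\left(d\kappa\ln\frac\Delta\epsilon\right).\qquad∎$$

## Appendix D: Proof of Theorem 2

Let $g$ be the random function used for the shot bound in Appendix C, with equal noise levels and parameters $(L/C_2,4\mu,2\epsilon)$ in place of $(L,\mu,\epsilon)$. Here $C_2$ is a large absolute constant. The function $g$ does not depend on the common noise level. Add $2\mu\theta_i^2$ for each coordinate outside the groups.

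Then $g$ has a unique minimizer $\theta^*$. On a ball around $\theta^*$ of deterministic radius, it is a quadratic with Hessian at least $4\mu I$. The PL inequality with constant $4\mu$ implies the quadratic growth $g\ge2\mu\|\theta-\theta^*\|^2$ [4]. For large $\mu/\epsilon$ we have $g(0)\le C\epsilon\le\mu/8$, so the set $\{g\le\mu/8\}$ lies in $[-\frac12,\frac12]^d$.

*A trigonometric cost.* Fix a smooth, odd, $2\pi$-periodic function $\phi$ with $\phi(t)=t$ on $[-1,1]$, $0\le\phi'\le1$ on $[-\frac\pi2,\frac\pi2]$, and $\phi(\pi-t)=\phi(t)$. Let $\tilde g=g\circ\phi$, with $\phi$ applied to each coordinate. Each $\partial_ig$ depends on at most 17 coordinates and vanishes at $\theta^*$, so $|\partial_ig|\le CL/C_2$ on the range of $\phi$. Hence $\tilde g$ has $L$-Lipschitz gradient if $C_2$ is large.

Let $f$ be the convolution of $\tilde g$ with the product Fejér kernel of degree $n$. This kernel is a probability density that is even in each coordinate. So $f$ is a trigonometric polynomial with $L$-Lipschitz gradient and the same reflection symmetries as $\tilde g$. It suffices to examine $f$ on $[-\frac\pi2,\frac\pi2]^d$.

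As $n\to\infty$, the function $f$ tends to $\tilde g$ in $C^1$, and in $C^2$ on a smaller ball around $\theta^*$. Both limits are uniform over the realizations. For large $n$, therefore, $f$ is $\mu$-strongly convex on that ball and attains its global minimum inside it, so (1) holds there. On the rest of $\{g\le\mu/8\}$, the function $g$ is bounded away from zero and $\|\nabla g\|^2\ge8\mu g$, so (1) holds for $f$ by $C^1$ convergence.

For large $n$, the set $\{g\le\mu/8\}$ also contains the part of $\{f-f^*\le\mu/16\}$ in this cube, and $f(0)-f^*=O(\epsilon)$. This proves property 1. Moreover, $f(\theta)-f^*\le\epsilon$ implies $g(\phi(\theta))\le2\epsilon$.

*The circuit.* Write $f=\sum_kc_k\cos(k\cdot\theta+\varphi_k)$, with $k\in\{-n,\dots,n\}^d$ and $c_k\ge0$. Use one qubit in the state $|0\rangle$ for each $k$. Apply $R_Y(\varphi_k)$ to it, followed by $|k_i|$ copies of $R_Y(\operatorname{sgn}(k_i)\theta_i)$ for each $i$. The observable $\sum_kc_kZ_k$ has expectation $f$, and every parameter appears in the same number $G$ of rotations.

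The sum $\sum_kc_k$ is bounded uniformly over the realizations. Add a multiple of the Pauli operator $X$ on an idle qubit, which has expectation zero, so that $\Lambda$ is the same for all of them. Choose $\Lambda$ large enough that $\sigma=G\Lambda$ is at least $2|\partial_ig|$ on the range of $\phi$. This proves property 2.

*The reduction.* The law of a variable with values $\pm\sigma$ is determined by its mean. We can therefore simulate a shot of $\partial_if(\theta)$ exactly, as follows. Draw $\vartheta$ from the Fejér kernel, take one $\pm\sigma$ shot of $\partial_ig$ at $\phi(\theta-\vartheta)$, and multiply it by an independent sign with mean $\phi'(\theta_i-\vartheta_i)$.

An optimizer for the circuits thus minimizes $g$ to accuracy $2\epsilon$ with the same number of shots and at least the same success probability. The shot argument of Appendix C, with the two-valued case of Lemma 4(b), gives $\mathbb E[S]=\Omega(\kappa d^2\sigma^2/(\mu\epsilon))$. This proves property 3. ∎
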